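# Short Proofs of the Size Bounds for Simulating Finite Automata by Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Dewdney, and Ott showed that the worst-case number of neurons needed to simulate an $m$-state automaton lies between $\Omega((m\log m)^{1/3})$ and $O(m^{3/4})$, and is $\Omega(m)$ under mild restrictions on the neurons. We give short, self-contained proofs of these bounds. The construction sorts the rows of the transition table and uses $O(\sqrt m)$ neurons, even when an input symbol arrives at every tick. The lower bounds come from counting lookup tables. A few more lines give $\Omega(\sqrt{m/\log m})$ for arbitrary real weights and any fixed timing.

**Key Words and Phrases:** Finite automata, Mealy machines, neural nets, threshold functions

## 1. Introduction

Minsky [10] showed that a net of $2m+1$ threshold cells can do the work of any $m$-state automaton with binary input and output. Alon, Dewdney, and Ott [1] asked how far this number can be reduced. Their main result is that the number $K(m)$ of cells needed in the worst case satisfies

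$$C_2(m\log m)^{1/3}\le K(m)\le C_1m^{3/4}, \tag{1.1}$$

and that the lower bound becomes linear when the cells are restricted. The upper bound, which goes back to Dewdney [5], rests on covering matrices with the help of König's theorem. The lower bound uses a family of pairwise "divergent" machines of prime size, a fact about the distribution of primes, and Harding's theorem on partitions by hyperplanes.

The upper bound was later improved to $O(\sqrt m)$ in two ways. Horne and Hush [6] apply Lupanov's theorem [9] on the synthesis of threshold circuits; Šíma [11] works out a net of this kind in detail. Indyk [7] refines the covering method and proves that some relabeling of the states makes the covers small; see [4, Section 5.2] for an exposition. Both papers give matching lower bounds under an extra assumption: in [6] the state is encoded in $\lceil\log m\rceil$ of the cells, and in [7] the weights are polynomially bounded.

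The proofs below need none of these tools and rely on no outside result. The upper bound comes from one lemma, whose proof is to sort a list, and it works for any labeling of the states. The lower bound comes from a family of machines that are distinct by definition and a short count of threshold functions.

To state the results we must be explicit about timing. A simulation has *period* $p$ if the net receives a symbol every $p$ ticks, and *lag* $d$ if it answers each symbol $d$ ticks later. The construction behind (1.1) has $p=d=3$. Logarithms are to base 2.

**THEOREM 1.1.** *Every $m$-state Mealy machine can be simulated with period 2 and lag 2 using*

$$\text{at most } 17\lceil\sqrt m\,\rceil \text{ cells}, \tag{1.2}$$

*and with period 1 and lag 2 using at most $29\lceil\sqrt{2m}\,\rceil$ cells.*

**THEOREM 1.2.** *Fix any period and lag, and allow arbitrary real weights and thresholds. For every $m\ge6$, some $m$-state Mealy machine needs*

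$$\text{at least } \Big(\frac m6\log\frac m6\Big)^{1/3}-2 \text{ cells}. \tag{1.3}$$

**THEOREM 1.3.** *Fix any period and lag, a positive integer $F$, and a finite set $W$ of reals containing 0. Impose one of the following restrictions:*

*(i) every cell has fan-in at most $F$;*

*(ii) every cell except the input cell has fan-out at most $F$, and all weights lie in $W$.*

*Then there is a $C_3>0$ such that, for all large $m$, some $m$-state Mealy machine needs at least $C_3m$ cells.*

These contain Theorems 1.1–1.3 of [1], where case (ii) also assumes a finite set of thresholds. The same two ingredients that prove Theorem 1.2 show that, for fixed timing, $1/2$ is the correct exponent without any assumption on weights or encoding.

**THEOREM 1.4.** *Fix a period $p$ and a lag $d$, and allow arbitrary real weights and thresholds. For every $m\ge6$, some $m$-state Mealy machine needs*

$$\text{at least } \Big(\frac{m}{12(2p\log m+d)}\Big)^{1/2}-2 \text{ cells}. \tag{1.4}$$

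Several ideas are borrowed. The counting scheme is that of [1], tree-shaped lookup machines are standard, and Lemma 4.1 with its proof is due to Chow [3]. The tick-by-tick count in Theorem 1.4 is the method used to bound VC dimension by Baum and Haussler [2] and, for recurrent nets, by Koiran and Sontag [8]. Naming a state by a row and a column, and comparing a function of one with a function of the other in a single cell, is Dewdney's idea [5].

The closest relative of our construction is Lupanov's [9, 11], from which we take the device of evaluating an injective map by equality tests against its inverse. Taking two transitions at once to reach period 1 is the familiar look-ahead trick of pipelined circuits. What we add is the observation that sorting reduces an arbitrary table to one round of such tests and one round of comparisons.

Section 2 sets up the count. Section 3 supplies the Mealy machines, and Section 4 counts threshold machines and proves Theorems 1.2–1.4. Section 5, which uses only the definitions, proves Theorem 1.1.

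## 2. The Lower Bound

A machine with a chosen start state turns each input sequence into an output sequence. We call this map a *behavior*. Counting behaviors, rather than machines, spares us from deciding when two machines are essentially different.

*Definition 2.1.* Fix a period, a lag, and a class of nets: either all nets or one of the two classes in Theorem 1.3. Let $L(m)$ be the number of behaviors of $m$-state Mealy machines, and let $U(K)$ be the number of behaviors of $K$-cell nets in the class. Let $K(m)$ be the least $K$ such that each $m$-state machine is simulated by a net in the class with at most $K$ cells.

If no such $K$ exists, the lower bounds hold trivially. Otherwise, since a small net can be padded with unconnected cells,

$$L(m)\le U(K(m)). \tag{2.1}$$

We bound $L$ from below and $U$ from above.

## 3. Mealy Machines

A *Mealy machine* consists of a finite set $Q$ of states and maps $f_i:Q\to Q$ and $g_i:Q\to\{0,1\}$ for $i=0,1$. Given a start state $S(0)$ and input bits $I(0),I(1),\dots$, its states and outputs are

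$$S(t+1)=f_{I(t)}(S(t)),\qquad O(t)=g_{I(t)}(S(t)). \tag{3.1}$$

For $m\ge6$, let $n$ be the largest integer with $3\cdot2^n\le m$. Then $n\ge1$ and $2^n>m/6$.

**LEMMA 3.1.** *For every map $\varphi:\{0,1\}^n\to\{0,1\}^n$ there is an $m$-state machine $M_\varphi$ with a start state from which, whenever the input begins with $u\in\{0,1\}^n$, the outputs $O(n),\dots,O(2n-1)$ spell $\varphi(u)$.*

PROOF. For the first $n$ steps, the state is the word read so far and the output is 0. After that, the state is the part of $\varphi(u)$ still to be written. Each step outputs and deletes its first bit, and once nothing is left the machine stays put and outputs 0. There are fewer than $2^n$ states of the first kind and fewer than $2^{n+1}$ of the second. Add unused states to reach $m$. □

Different maps give different behaviors, and there are $2^{n2^n}$ maps. Hence

$$\log L(m)\ge n2^n\ge\frac m6\log\frac m6. \tag{3.2}$$

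## 4. Threshold Machines

Write $\mathbf 1[P]$ for 1 if $P$ is true and 0 otherwise. A *$K$-cell threshold machine*, or *net*, has cells $1,\dots,K$ and an additional input cell 0. At tick $\tau$, cell $j$ has a value $x_j(\tau)\in\{0,1\}$. For $j\ge1$ these values obey

$$x_j(\tau+1)=\mathbf 1\Big[\sum_{i=0}^K w_{i,j}\,x_i(\tau)\ge\theta_j\Big], \tag{4.1}$$

with real weights $w_{i,j}$ and thresholds $\theta_j$. The *fan-in* and *fan-out* of a cell are its numbers of nonzero incoming and outgoing weights. The vector $(x_1,\dots,x_K)$ is the *configuration*.

With period $p\ge1$ and lag $d\ge0$, the input cell carries $I(t)$ at ticks $pt,\dots,pt+p-1$, and the output is $O(t)=x_K(pt+d)$. Each initial configuration thus defines a behavior. The net *simulates* a machine if the machine's behavior from each start state is the net's behavior from some initial configuration. This is the notion of implementation in [1], with the timing spelled out.

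**LEMMA 4.1** (Chow [3]). *A set $X\subseteq\{0,1\}^r$ has at most $(|X|+1)^{r+1}$ subsets of the form $A=\{x\in X:\ell(x)\ge0\}$ with $\ell$ affine.*

PROOF. The size of $A$ and the coordinates of $\sum_{x\in A}x$ are $r+1$ integers between 0 and $|X|$. We show that they determine $A$. If $B\subseteq X$ has the same size and the same sum, then $\sum_{A}\ell=\sum_{B}\ell$, and so

$$\sum_{x\in A\setminus B}\ell(x)=\sum_{x\in B\setminus A}\ell(x).$$

The left side is nonnegative, while every term on the right is negative. So $B\subseteq A$, and equality of sizes gives $B=A$. □

PROOF OF THEOREM 1.2. Apply Lemma 4.1 with $X=\{0,1\}^{K+1}$. Each cell computes one of at most $(2^{K+1}+1)^{K+2}\le2^{(K+2)^2}$ functions. A behavior is determined by these $K$ functions and the $K$ initial bits, so

$$\log U(K)\le K(K+2)^2+K\le(K+2)^3. \tag{4.2}$$

Together with (2.1) and (3.2), this gives (1.3). □

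PROOF OF THEOREM 1.3. In case (i), a cell is described by a list of $F$ cells and a threshold function of their values. By Lemma 4.1, this leaves at most $(K+1)^F(2^F+1)^{F+1}$ choices per cell.

In case (ii), each cell $j\ge1$ has at most $(K|W|)^F$ choices of outgoing weights and $|W|$ choices of $w_{0,j}$. The sum in (4.1) depends only on how many cells with value 1 contribute each weight in $W$, so it takes at most $(K+2)^{|W|}$ values. Thus at most $(K+2)^{|W|}+1$ choices of $\theta_j$ act differently.

In both cases, including the initial bits, $U(K)\le(K+2)^{cK}$ for a constant $c$ depending only on $F$ and $|W|$. For $K=K(m)$, (2.1) and (3.2) give

$$cK\log(K+2)\ge\frac m6\log\frac m6. \tag{4.3}$$

Either $K\ge m$, or we may replace $\log(K+2)$ by $\log(m+2)$ in (4.3). Either way, $K=\Omega(m)$. □

The stronger bound (1.4) uses the fact that $M_\varphi$ reveals $\varphi$ within $2n$ steps.

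PROOF OF THEOREM 1.4. Let $K=K(m)$ and $D=2pn+d$. Run a $K$-cell net, from a single initial configuration, on each of the inputs $u000\cdots$ with $u\in\{0,1\}^n$. Let $T_\tau$ be the list, indexed by $u$, of the configurations at tick $\tau$. We count the sequences $T_0,\dots,T_D$ that can arise as the net and its initial configuration vary.

There are $2^K$ possibilities for $T_0$. The list $T_\tau$ determines the vector $(x_0(\tau),\dots,x_K(\tau))$ in each run, and these vectors form a set $X$ of size at most $2^n$. Applying Lemma 4.1 to each cell leaves at most $(2^n+1)^{K(K+2)}\le2^{2nK(K+2)}$ possibilities for $T_{\tau+1}$.

If the net has the behavior of $M_\varphi$, then $\varphi$ can be read off from $T_0,\dots,T_D$. Every $\varphi$ must occur, so

$$n2^n\le K+2nDK(K+2)\le2nD(K+2)^2. \tag{4.4}$$

Now use $2^n>m/6$ and $D\le2p\log m+d$. □

## 5. Constructing Small Neural Nets

We first recall Minsky's net, used in [1] to show that the linear bound in case (ii) is attained. It has a cell $(s,i)$ for each state $s$ and input bit $i$. Let $\sigma_s$ be the sum of the cells $(s',i)$ with $f_i(s')=s$. Cell $(s,1)$ tests $\sigma_s+x_0\ge2$, cell $(s,0)$ tests $\sigma_s-x_0\ge1$, and the output cell is the OR of the cells $(s,i)$ with $g_i(s)=1$. If the cell of one transition is the only one of these $2m$ cells with value 1, the same holds one tick later for the next transition. The weights lie in $\{-1,0,1\}$, the thresholds lie in $\{1,2\}$, and each cell $(s,i)$ has fan-out 2 or 3.

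To use fewer cells, we store a state as two numbers. A *register* of $k-1$ cells *holds* $a\in\{0,\dots,k-1\}$ if its $c$th cell has value $\mathbf 1[a\ge c]$ for each $c$. Every real function $\psi$ of $a$ is then an affine function of these cells:

$$\psi(a)=\psi(0)+\sum_{c=1}^{k-1}\big(\psi(c)-\psi(c-1)\big)\,\mathbf 1[a\ge c]. \tag{5.1}$$

So one cell can compare any function of $a$ with any affine function of the cells of the net.

**LEMMA 5.1.** *Let $h:\{0,\dots,k-1\}\times\{0,\dots,l-1\}\to\{0,\dots,q-1\}$ be any map. Fix a source register of $k-1$ cells, an affine function $V$ of the existing cells, and a target register of $q-1$ cells, possibly equal to the source. One can add at most $2l+k$ auxiliary cells, and let the target read from these alone, so that the following holds. Whenever the source holds $a$ and $V$ has a value $v\in\{0,\dots,l-1\}$, the target holds $h(a,v)$ two ticks later.*

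PROOF. Sort each row of the table of $h$. That is, for each $a$, list $0,\dots,l-1$ as $\pi_0(a),\dots,\pi_{l-1}(a)$ so that $h(a,\pi_r(a))$ is nondecreasing in $r$. Let $\rho$ be the position of $v$ in this list, so that $v=\pi_\rho(a)$. Let $\lambda_c(a)$ be the number of entries in row $a$ that are smaller than $c$. These entries occupy the first $\lambda_c(a)$ positions, so

$$h(a,v)\ge c\iff\rho\ge\lambda_c(a). \tag{5.2}$$

In the first tick, the auxiliary cells copy the source register and compute

$$y_r=\mathbf 1[v\ge\pi_r(a)],\qquad z_r=\mathbf 1[v\ge\pi_r(a)+1]\qquad(0\le r<l).$$

By (5.1), each of these tests takes one cell. Since $y_r-z_r=\mathbf 1[r=\rho]$, the position

$$\rho=\sum_r r\,(y_r-z_r) \tag{5.3}$$

is a linear function of the auxiliary cells. In the second tick, the $c$th target cell compares $\rho$ with $\lambda_c(a)$, using (5.1) on the copy of $a$. By (5.2), the target then holds $h(a,v)$. □

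PROOF OF THEOREM 1.1. *Period 2.* Let $k=\lceil\sqrt m\,\rceil$. Pad the machine to $k^2$ states and name them, in any way, by pairs $(a,b)$ with $0\le a,b<k$. Take one register for $a$ and one for $b$, and regard the output cell as a one-cell register.

The number $v=2b+x_0$ is a linear function of the cells, and $(a,v)$ determines the state and the input. So the next $a$, the next $b$, and the output are three functions of $(a,v)$. Apply Lemma 5.1 to each, with $l=2k$.

If the two state registers hold $S(t)$ at tick $2t$, then at tick $2t+2$ they hold $S(t+1)$ and the output cell holds $O(t)$. Their contents at odd ticks play no role. Starting them at $S(0)$ gives the simulation, with at most $3\cdot5k+2(k-1)+1\le17k$ cells.

*Period 1.* We let the net make two transitions every two ticks. To be able to start it, we first give every state a predecessor. For each state $s$, add a state $s^*$ with $f_0(s^*)=s^*$, $f_1(s^*)=s$, and arbitrary outputs. Then pad with self-looping states to $k^2$ states, where now $k=\lceil\sqrt{2m}\,\rceil$.

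Use the same registers, and add a cell $e$ that copies the input cell. Let $P(t)$ be the assertion that at tick $t$ the state registers hold $S(t-1)$ and $e=I(t-1)$. Put $v=4b+2e+x_0$. Under $P(t)$, the pair $(a,v)$ determines $S(t-1)$, $I(t-1)$, and $I(t)$, and hence $S(t+1)$ and $O(t)$. Three applications of Lemma 5.1 with $l=4k$ give a net in which

$$P(t)\ \Longrightarrow\ P(t+2)\ \text{ and }\ x_K(t+2)=O(t). \tag{5.4}$$

It has at most $3\cdot9k+2(k-1)+2=29k$ cells.

It remains to arrange $P(0)$ and $P(1)$. Choose a fictitious past $S(-2),I(-2),S(-1),I(-1)$ leading to $S(0)$. Run the net for one tick, with input $I(-1)$, from a configuration satisfying $P(-1)$. Then overwrite the state registers with $S(-1)$, and take the result as the initial configuration. It satisfies $P(0)$. The registers read only the auxiliary cells, which were not overwritten, so $P(1)$ holds too. Induction with (5.4) completes the proof. □

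*Remarks.* All weights and thresholds in these two nets are integers of size $O(\sqrt m)$. To obtain exactly the timing $p=d=3$ of [1], pass the auxiliary cells of the first net through one layer of copying cells. The total is then at most $32\lceil\sqrt m\,\rceil$.

Lag 2 is the least possible in general. With lag 0, the first output cannot depend on $I(0)$. With lag 1, the sign of $w_{0,K}$ makes it nondecreasing in $I(0)$ for all initial configurations, or nonincreasing for all of them. A Mealy machine, however, may copy its input in one state and negate it in another.

## 6. Conclusion

The bounds of Alon, Dewdney, and Ott follow from three elementary facts. An $m$-state machine can store a table of order $m\log m$ bits. A threshold function is determined by the number and the sum of its true points. An entry of a sorted row is at least $c$ exactly when its position is large enough.

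For nets that read a symbol at every tick and answer with lag 2, these facts give

$$\Omega\big(\sqrt{m/\log m}\,\big)\le K(m)\le O\big(\sqrt m\,\big)$$

with no restriction on the cells. We have not determined whether very large weights can save any part of the remaining factor $\sqrt{\log m}$.
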